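# How much does additivity help in gradient-free stochastic optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An additive strongly convex function of $d$ variables with $\beta$-Hölder components can be minimized from $T$ noisy values with error of order $dT^{-(\beta-1)/\beta}$. We determine what happens when additivity is dropped. For every $\beta>2$ and every sufficiently symmetric norm in the Hölder condition that is compatible with the additive model, we find the minimax rate up to constant factors. For functions with bounded partial derivatives of order $\beta$, it is $\min\{1,(d^2/T)^{\beta/(\beta+2)},d^{2-1/\beta}T^{-(\beta-1)/\beta}\}$. At high accuracy, additivity then divides the number of queries by $d$. At the other extreme, the additive rate extends to all functions whose Taylor remainder is bounded by a constant times $\sum_j|u_j|^\beta$. On this class the rate is attained with a nonlinear gradient estimator, and we prove that gradient descent with a linear estimator loses a power of $d$.

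## 1 Introduction

In nonparametric regression, the assumption $f(x)=\sum_{j=1}^d f_j(x_j)$ replaces the $d$-dimensional rate of estimation by the one-dimensional rate [17]. Akhavan and Tsybakov [3] asked whether it is equally useful for minimizing $f$ from sequential noisy evaluations. For additive $\beta$-Hölder functions that are strongly convex or satisfy the Polyak-Łojasiewicz (PL) condition, they obtained the minimax rate $dT^{-(\beta-1)/\beta}$. The same rate was known without additivity for $\beta=2$ [2] and, for Hessians that are Lipschitz in the Frobenius norm, for $\beta=3$ [18]. They concluded that additivity brings no substantial gain.

Such a comparison depends on the norm used in the Hölder condition. Changing the norm changes the asymptotic risk only by a function of $d$, but here that function is the whole question. The Taylor remainder of an additive function at the increment $u$ is at most $L\sum_j|u_j|^\beta$. Consequently, every norm between $\ell_\beta$ and $\ell_1$ defines a Hölder class whose additive members are exactly the functions of [3]. Each of these classes is a legitimate non-additive benchmark.

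For $\beta>2$, the sharp results that we know of concern Euclidean geometry. The exponent of $T$ is due to Polyak and Tsybakov [16], and the dependence on $d$ was studied in [4, 2, 1]. When derivatives are measured in the Euclidean operator norm, the upper bound $d^{2-2/\beta}T^{-(\beta-1)/\beta}$ of [1] was recently shown to be optimal [19, 12]. Loginov et al. [12] also found the rate for the Frobenius norm. For $\beta>3$ both rates exceed the additive one. Non-Euclidean norms have been considered for convex functions without strong convexity, in [8] for two evaluations of the same random loss and in [12] for highly smooth functions on constraint sets. Linear and nonlinear gradient estimators are compared in [11], up to factors polynomial in $d$.

We find the minimax rate for every norm between $\ell_\beta$ and $\ell_1$ whose symmetry group is irreducible. There are three consequences for the additive model.

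1. **The gain can be larger than in Euclidean geometry.** For functions with bounded partial derivatives of order $\beta$, we raise the dimension factor in the lower bound from $d^{2-2/\beta}$, which follows from [19, 12], to the optimal $d^{2-1/\beta}$. On a polynomial range of budgets the exponent of $T$ changes as well.
2. **The gain can vanish for every $\beta>2$.** The rate of [3] holds on the whole $\ell_\beta$-Hölder class, which contains interactions of all orders. It holds on no $\ell_p$-Hölder class with $p<\beta$.
3. **The method of [3] does not extend as far as its rate.** On the $\ell_\beta$ class, two-point gradient descent with any linear gradient estimator loses a factor $d^{(\beta-2)/\beta^2}$.

Several ingredients are borrowed. Localizing all hypotheses by one radial cutoff is the idea of [19]. We multiply the cutoff by a rapidly oscillating wave, and bound the information by a resolvability argument in the manner of Barron [5]. The upper bound starts from Gaussian smoothing [14] and extrapolation across scales [9, 19], and controls projections through local widths, as in [6]. The failure of linear methods parallels the phenomenon found in regression by Nemirovskii [13] and by Donoho and Johnstone [7].

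## 2 Problem setup

We fix $\beta>2$, $L>0$, $\sigma>0$ and $0<\alpha<\bar L$. The letters $C,c$ denote positive constants that depend only on these five numbers. In particular, they never depend on $d$, $T$ or the norm. We write $\|\cdot\|$ for the Euclidean norm, $B$ for its unit ball, $|A|$ for the volume of a set $A$, and $\ell$ for the largest integer less than $\beta$.

At each round $t=1,\dots,T$, a strategy chooses $z_t,z_t'\in\mathbb R^d$ as measurable functions of the past observations and of an auxiliary randomization. It then observes
$$y_t=f(z_t)+\xi_t,\qquad y_t'=f(z_t')+\xi_t'.$$
After $T$ rounds it outputs $\hat x_T$. Its error is $f(\hat x_T)-f^*$, where $f^*=\min_{\mathbb R^d}f$.

**Definition 1.** Given a norm $\|\cdot\|_X$ on $\mathbb R^d$, let $\mathcal F_\beta(L,X)$ be the set of $\ell$ times continuously differentiable functions such that
$$\Big|f(x+u)-\sum_{k=0}^{\ell}\frac1{k!}f^{(k)}(x)[u,\dots,u]\Big|\le L\|u\|_X^\beta\qquad\text{for all }x,u\in\mathbb R^d .$$

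**Definition 2.** The norm is called *admissible* if

(i) $\|u\|_\beta\le\|u\|_X\le\|u\|_1$ for all $u$;

(ii) the group $G$ of orthogonal maps preserving $\|\cdot\|_X$ has no invariant subspace other than $\{0\}$ and $\mathbb R^d$.

Under (i), a function $\sum_jf_j(x_j)$ belongs to $\mathcal F_\beta(L,X)$ if and only if every $f_j$ is $\beta$-Hölder with constant $L$. For one direction, sum the remainders. For the other, take $u$ along a coordinate axis.

Condition (ii) holds for all norms that are invariant under permutations and sign changes of the coordinates. Let $U$ have the Haar distribution on $G$. For every symmetric matrix $S$,
$$\mathbb E[USU^\top]=\frac{\operatorname{tr}S}{d}\,I,\tag{1}$$
because the eigenspaces of the left-hand side are $G$-invariant.

**Definition 3.** Let $\mathcal P(X)$ be the set of $f\in\mathcal F_\beta(L,X)$ that have an $\bar L$-Lipschitz gradient, have a global minimizer in $B$, and satisfy the PL condition $2\alpha(f(x)-f^*)\le\|\nabla f(x)\|^2$ on $\mathbb R^d$. Let $\mathcal S(X)$ be the subset of $\alpha$-strongly convex functions.

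The norm will enter the results through its dual ball $K=\{\theta:\langle\theta,u\rangle\le\|u\|_X\text{ for all }u\}$. The inradius, volume radius and circumradius of $K$ are
$$r=\min_{\|u\|=1}\|u\|_X,\qquad v=\big(|K|/|B|\big)^{1/d},\qquad R=\max_{\|u\|=1}\|u\|_X .$$
For an admissible norm,
$$d^{1/\beta-1/2}\le r\le v\le R\le\sqrt d,\qquad r\le1.\tag{2}$$
Define
$$\psi_T=\min\Big\{\Big(\frac{r^2d^2}{T}\Big)^{\frac{\beta}{\beta+2}},\ \ v^{\frac2\beta}\Big(\frac{r^2d^2}{T}\Big)^{\frac{\beta-1}{\beta}}\Big\}.$$
Let $h>0$ solve $\min\{h^{1+\beta/2},vh^\beta\}=rd/\sqrt T$, and put $\lambda=\min\{h^{1-\beta/2},v\}$. Then
$$\lambda h^\beta=\frac{rd}{\sqrt T},\qquad \psi_T=\frac{r^2d^2}{Th^2}=\lambda^2h^{2\beta-2}.\tag{3}$$

We now describe the algorithm. Its building block is a linear estimator of $\nabla f(x)$ at scale $s>0$. Put $m=\ell+1$. Draw independently $\zeta\sim N(0,I)$ and $i$ uniform on $\{1,\dots,m\}$, and set $\tau=s\sqrt i/(r\sqrt d)$. Observe $y$ at $x+\tau\zeta$ and $y'$ at $x-\tau\zeta$, and form
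$$g=m(-1)^{i+1}\binom mi\,\frac{y-y'}{2\tau}\,\zeta .\tag{4}$$

Lemma 2 below shows that the bias of (4) lies in $C_0s^{\beta-1}K$ for a constant $C_0$. This bias can have a large Euclidean norm, but it is confined to a set of small volume. The algorithm estimates it from the differences between consecutive scales.

> **Algorithm 1.**
>
> *Initialization.* Set $x_1=0$, $q=(1-\alpha/(2\bar L))^{1/2}$, $\bar k=\lceil\log T/\log(q^{-2})\rceil$ and $h_j=2^{-j}h$. Set $J=\lceil\log_2d\rceil$ if $\lambda=v$, and $J=0$ otherwise.
>
> *For $k=1,\dots,\bar k$:*
>
> 1. Set $N_k=\big\lfloor\frac T2\max\{(1-q)q^{\bar k-k},1/\bar k\}\big\rfloor$.
> 2. For $j=0,\dots,J$, let $\bar g_j$ be the average of $\lfloor N_k/(2(j+1)^2)\rfloor$ estimators (4) at the point $x_k$ and scale $h_j$, each with fresh randomization.
> 3. With $K_j=2C_0h_{j-1}^{\beta-1}K$ and $\operatorname{Proj}$ the Euclidean projection, set
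> $$\hat g_k=\bar g_0+\sum_{j=1}^J\operatorname{Proj}_{K_j}(\bar g_j-\bar g_{j-1}).$$
> 4. Set $x_{k+1}=x_k-\hat g_k/\bar L$.
>
> *Output* $\hat x_T=x_{\bar k+1}$.

Step $k$ uses at most $N_k$ rounds, and $\sum_kN_k\le T$. By convention, the algorithm simply outputs $0$ if $\psi_T>1$ or if $T<T_0$, where $T_0$ is a constant fixed in the proof of Theorem 1.

**Assumption 1.** The sequence $(\xi_t,\xi_t')_{t\ge1}$ is independent of the randomization, and $\mathbb E\xi_t^2\le\sigma^2$, $\mathbb E(\xi'_t)^2\le\sigma^2$ for all $t$.

As in [3], the noise variables need not be centered or mutually independent. The lower bounds are proved in the following special case.

**Assumption 2.** The variables $\xi_t,\xi_t'$ are i.i.d. $N(0,\sigma^2)$ and independent of the randomization.

## 3 Statement of the results

The norm is admissible throughout. We begin with the upper bound, which does not need convexity.

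**Theorem 1.** *Let Assumption 1 hold and let $T\ge d^{2-\beta/2}r^{-2\beta}$. Then Algorithm 1 satisfies*
$$\sup_{f\in\mathcal P(X)}\mathbb E[f(\hat x_T)-f^*]\le C\min\{1,\psi_T\}.$$

By (2), the condition on $T$ follows from the condition $T\ge d^{\beta/2}$ used for additive functions in [3]. The matching lower bound holds for all budgets.

**Theorem 2.** *Let Assumption 2 hold. For all $d,T\ge1$, every strategy and every output $\hat x_T$,*
$$\sup_{f\in\mathcal S(X)}\mathbb E[f(\hat x_T)-f^*]\ge c\min\{1,\psi_T\}.$$

Let $\mathcal R_T(p)$ be the minimax error on $\mathcal S(\ell_p)$, or on $\mathcal P(\ell_p)$, under Assumption 2.

**Corollary 1.** *If $1\le p\le2$, then for all $d,T\ge1$,*
$$\mathcal R_T(p)\asymp\min\Big\{1,\ \Big(\frac{d^2}{T}\Big)^{\frac\beta{\beta+2}},\ d^{\,2-\frac3\beta+\frac2{p\beta}}\,T^{-\frac{\beta-1}\beta}\Big\}.$$
*If $2\le p\le\beta$ and $T\ge d^{\beta/2}$, then*
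$$\mathcal R_T(p)\asymp\min\Big\{1,\ d^{\,1+\frac2p-\frac2\beta}\,T^{-\frac{\beta-1}\beta}\Big\}.$$
*For integer $\beta$, the formula with $p=1$ remains true if the Hölder condition is replaced by the requirement that all partial derivatives of order $\beta$ be continuous and bounded by $L$.*

The case $p=2$ recovers the rate of [19, 12]. The two endpoints answer the question of [3] in opposite ways.

For $p=\beta$, the rate is $dT^{-(\beta-1)/\beta}$. Thus the additive rate follows from the remainder bound $L\sum_j|u_j|^\beta$ alone, with no decomposition of $f$.

For $p=1$, the rate is $(d^2/T)^{\beta/(\beta+2)}$ when $d^2\le T\le d^{(3\beta-2)/(\beta-2)}$. For example, when $\beta=3$ the exponent of $T$ is $3/5$ instead of $2/3$ until $T=d^7$. For larger budgets the rate is $d\,(T/d)^{-(\beta-1)/\beta}$, which is the additive rate with the budget divided by $d$. This is also the rate that [3, Remark 2] computes for treating the coordinates separately. It is suboptimal under additivity and optimal without it.

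**Remark 1.** Put $r_0=d^{1/\beta-1/2}$. For large $T$, the ratio of $\psi_T$ to the additive rate equals
$$\Gamma=(v/r_0)^{2/\beta}(r/r_0)^{2-2/\beta}.$$
By (2), $(v/r_0)^{2/\beta}\le\Gamma\le(v/r_0)^2$ and $\Gamma\le d^{1-1/\beta}$. Hence additivity brings only a bounded gain if and only if $K$ has, up to a constant, the same volume radius as the dual ball of $\ell_\beta$. The gain is largest for $\ell_1$.

We next show that the nonlinearity of Algorithm 1 is needed. Call *linear* any recursion with a fixed starting point of the form
$$x_{t+1}=x_t-(y_t-y_t')\,w_t,\qquad y_t=f(x_t+u_t)+\xi_t,\quad y_t'=f(x_t-u_t)+\xi_t'.\tag{5}$$
Here $(u_t,w_t)_{t\ge1}$ is an arbitrary random sequence in $\mathbb R^d\times\mathbb R^d$, independent of the noise, whose law does not depend on $f$. This covers the unconstrained recursions of [1, 2, 3] with any kernel and any fixed sequences of step sizes and perturbation parameters. Let $x_f$ denote the minimizer of $f\in\mathcal S(X)$.

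**Theorem 3.** *Let Assumption 2 hold. Consider a linear recursion such that*
$$\sup_{f\in\mathcal S(X)}\mathbb E\|x_t-x_f\|^2=o(t^{-1/\beta})\qquad\text{as }t\to\infty.\tag{6}$$
*Let $\hat x_T$ be any linear combination of $x_1,\dots,x_{T+1}$ with deterministic weights, which may depend on $T$. Then*
$$\liminf_{T\to\infty}\ T^{\frac{\beta-1}\beta}\sup_{f\in\mathcal S(X)}\mathbb E[f(\hat x_T)-f^*]\ \ge\ c\,R^{\frac2\beta}(r^2d^2)^{\frac{\beta-1}\beta}.$$

So linear methods pay for the circumradius of $K$ where optimal methods pay for its volume radius. For $\ell_p$ with $2<p\le\beta$, the loss is of order at least $d^{(1-2/p)/\beta}$. For $p=\beta$ this is $d^{(\beta-2)/\beta^2}$.

**Remark 2.** Condition (6) asks for much less than the optimal rate, because $1/\beta<(\beta-1)/\beta$. If it fails, the normalized error of the last iterate is unbounded. For the last iterate, Theorem 3 therefore holds without (6), with $\limsup$ in place of $\liminf$.

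## 4 Proofs

We first establish six lemmas.

**Lemma 1.** *If $\psi_T\le1$, then $\lambda\ge r$, $\ h^{2\beta}\le d^2/T$, and $\psi_T\ge dT^{-(\beta-1)/\beta}$.*

*Proof.* If $\lambda=v$, then $\lambda\ge r$ by (2). Otherwise $\psi_T=h^\beta$, so $h\le1$ and $\lambda=h^{1-\beta/2}\ge1\ge r$. The second claim now follows from (3). Finally, by (3) and (2),
$$\psi_T=\lambda^{2/\beta}(r^2d^2/T)^{(\beta-1)/\beta}\ge r^2(d^2/T)^{(\beta-1)/\beta}\ge dT^{-(\beta-1)/\beta}.\qquad\square$$

Define the Gaussian semigroup and the extrapolation error by
$$P_tf(x)=\mathbb Ef\Big(x+\frac{\sqrt t}{r\sqrt d}\,\zeta\Big),\qquad e_s=(I-P_{s^2})^mf .$$
The Gaussian perturbation in $P_{s^2}$ can have $X$-norm of order $s\sqrt d$, so a direct Taylor expansion is too crude. We compare the semigroup with finite differences along short directions.

**Lemma 2.** *Let $f\in\mathcal F_\beta(L,X)$ have an $\bar L$-Lipschitz gradient. There is a constant $C_0$ such that, for all $x$ and all $s>0$,*
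$$\nabla e_s(x)\in C_0s^{\beta-1}K,\qquad \|\nabla e_s(x)\|\le C_0s^{\beta/2}.$$

*Proof.* For $k=1,2$, fix numbers $c_{k,0},\dots,c_{k,\ell}$ such that $\sum_jc_{k,j}\pi(j)=\pi^{(k)}(0)$ for every polynomial $\pi$ of degree at most $\ell$. Put $D_{k,u}f(x)=\sum_jc_{k,j}f(x+jsu)$. Since $\ell\ge2$, Definition 1 gives
$$\|s^k\partial_u^kf-D_{k,u}f\|_\infty\le Cs^\beta\qquad\text{whenever }\|u\|_X\le1.\tag{7}$$

Choose $u_0$ with $\|u_0\|_X=1$ and $\|u_0\|=1/r$, and let $u=Uu_0$. By (1), $\mathbb Euu^\top=I/(r^2d)$. The generator of $P_t$ is therefore
$$\mathcal L=\frac1{2r^2d}\sum_j\partial_j^2=\frac12\,\mathbb E\,\partial_u^2 .$$
With $D=\frac12\mathbb ED_{2,u}$, inequality (7) gives $\|s^2\mathcal Lf-Df\|_\infty\le Cs^\beta$.

Put $Q=s^{-2}\int_0^{s^2}P_t\,dt$, $A_1=P_{s^2}-I$ and $A_2=QD$. The Hessian of $f$ is bounded and continuous, so $A_1f=Q(s^2\mathcal Lf)$. Hence $\|(A_1-A_2)f\|_\infty\le Cs^\beta$.

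The operators $Q,D,A_1,A_2$ are convolutions with signed measures of total variation at most $C$ that have all moments. They commute on functions of polynomial growth. The identity
$$A_1^m-A_2^m=\sum_{j=0}^{m-1}A_1^jA_2^{m-1-j}(A_1-A_2)$$
therefore yields $\|A_1^mf-Q^mD^mf\|_\infty\le Cs^\beta$.

The measure defining $D$ has total mass zero, so $D$ lowers the degree of every polynomial. Thus $D^m$ annihilates polynomials of degree at most $\ell$. Its measure is supported in $\{\|\cdot\|_X\le m\ell s\}$. Subtracting the Taylor polynomial of $f$ at $x$ gives $|D^mf(x)|\le Cs^\beta$. We conclude that
$$\|e_s\|_\infty\le Cs^\beta.\tag{8}$$

For any $u$ with $\|u\|_X\le1$,
$$s\,\partial_ue_s=D_{1,u}e_s+(I-P_{s^2})^m(s\,\partial_uf-D_{1,u}f).$$
By (7) and (8), the right-hand side is bounded by $Cs^\beta$. This is the first claim.

The gradient of $e_s$ is $2^m\bar L$-Lipschitz. Hence $a\|\nabla e_s(x)\|\le2\|e_s\|_\infty+2^{m-1}\bar La^2$ for every $a>0$. Taking $a=s^{\beta/2}$ proves the second claim. $\square$

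**Lemma 3.** *Let $f\in\mathcal P(X)$ and let Assumption 1 hold. Let $\bar g$ be the average of $n$ estimators (4) at scale $s$ and at a random point $x$. Assume that their randomizations $(i_k,\zeta_k)_{k\le n}$ are i.i.d. and independent of the pair formed by $x$ and the noise sequence. Then*
$$\bar g=\nabla f(x)-\nabla e_s(x)+\rho+\nu,$$
*where $\nu$ is a linear combination of the $\zeta_k$ with scalar coefficients depending only on the noise and the $i_k$, and*
$$\mathbb E\|\nu\|^2\le\frac{Cr^2d^2}{ns^2},\qquad \mathbb E\|\rho\|^2\le\frac{Cd}{n}\Big(\mathbb E\|\nabla f(x)\|^2+\frac{s^2}{r^2}\Big).$$

*Proof.* Let $\nu$ be the contribution of the noise to $\bar g$. Its coefficients are independent of the $\zeta_k$, and each has second moment at most $Cr^2d/(ns)^2$. This gives the first bound.

Fix $x$ and $i$, and put $F(\zeta)=(f(x+\tau\zeta)-f(x-\tau\zeta))/(2\tau)$. Gaussian integration by parts gives $\mathbb E[F(\zeta)\zeta]=\nabla P_{is^2}f(x)$. By the binomial formula, the noiseless part of (4) has conditional mean $\nabla f(x)-\nabla e_s(x)$ given $x$. Thus $\rho$ is an average of $n$ conditionally i.i.d. centered vectors.

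The function $F$ is odd, and $\|\nabla F(\zeta)\|\le\|\nabla f(x)\|+\bar L\tau\|\zeta\|$. The Gaussian Poincaré inequality, applied to $F^2$ and to $F$, gives
$$\mathbb EF^4\le(\mathbb EF^2)^2+4\mathbb E[F^2\|\nabla F\|^2]\le\tfrac12\mathbb EF^4+9\,\mathbb E\|\nabla F\|^4 .$$
By the Cauchy–Schwarz inequality, $\mathbb E[F^2\|\zeta\|^2]\le Cd(\|\nabla f(x)\|^2+\tau^2d)$. Since $\tau^2d\le ms^2/r^2$, the second bound follows. $\square$

For a convex body $A$, let $W(A)$ be the average of $\sup_{\theta\in A}\langle\theta,u\rangle$ over $u$ in the unit sphere, and let $A^\circ$ be the polar body. We use two results of convex geometry, in which the constants are absolute.

* **The slicing theorem** of Klartag and Lehec [10, Theorem 1.2]. The covariance matrix $\Sigma$ of the uniform distribution on a convex body $A\subset\mathbb R^d$ satisfies $(\det\Sigma)^{1/d}\le C|A|^{2/d}$.
* **The $MM^*$ estimate** of Figiel, Tomczak-Jaegermann and Pisier [15, Theorems 2.5 and 3.11]. If $A=-A$ is convex and $B\subset A\subset tB$, there is an invertible matrix $S$ such that $W(SA)\,W((SA)^\circ)\le C\log(1+t)$.

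We also recall that $|B|^{2/d}\asymp1/d$. Put $K_*=K/v$, so that $|K_*|=|B|$. The truncation used in part (b) below is the one from Milman's isomorphic symmetrization, see [15, Chapter 7].

**Lemma 4.** *(a) There is an absolute constant $C_1$ such that $M=K_*\cap C_1B$ satisfies $|M|\ge|B|/2$.*

*(b) For all $t>0$, $\ W(K_*\cap tB)\le C\log(1+t)$.*

*(c) Let $a>0$ and $\kappa=(\beta-2)/(2\beta)$. Let $\theta$ be any random point of $aK_*$, and let $\nu$ be a random vector with a rotation invariant law. Then*
$$\mathbb E\|\operatorname{Proj}_{aK_*}(\theta+\nu)-\theta\|^2\le Ca^{1-\kappa}\big(\mathbb E\|\nu\|^2\big)^{(1+\kappa)/2}.$$

*Proof.* (a) The uniform distribution on $K_*$ is centered, and by (1) its covariance is a multiple of $I$. By the slicing theorem, the trace of this covariance is bounded by an absolute constant. Markov's inequality gives the claim.

(b) For $t\le1$, use $W(tB)=t$. Now let $t>1$.

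Take a maximal family of disjoint translates of $M$ with centers in $K_*$. They lie in $2K_*$, so there are at most $2^{d+1}$ of them. By maximality, the corresponding translates of $2M$ cover $K_*$. Hence
$$|K_*+B|\le2^{d+1}(2C_1+1)^d|B|.$$

Let $A$ be the convex hull of $(K_*\cap tB)\cup B$. It is $G$-invariant, it satisfies $B\subset A\subset tB$, and it lies in $K_*+B$. By integration in polar coordinates and Jensen's inequality,
$$W(A^\circ)\ge(|B|/|A|)^{1/d}\ge c .$$

Let $S$ be given by the $MM^*$ estimate. Since $W$ is rotation invariant, we may take $S$ symmetric and positive definite. The map $S\mapsto W(SA)$ is convex, positively homogeneous, and invariant under conjugation by elements of $G$. So (1) gives
$$\frac{\operatorname{tr}S}d\,W(A)\le W(SA),\qquad\text{and likewise}\qquad\frac{\operatorname{tr}S^{-1}}d\,W(A^\circ)\le W(S^{-1}A^\circ).$$
Now $S^{-1}A^\circ=(SA)^\circ$ and $\operatorname{tr}S\cdot\operatorname{tr}S^{-1}\ge d^2$. Hence $W(A)W(A^\circ)\le C\log(1+t)$, which proves (b).

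(c) The vector $\Delta=\operatorname{Proj}_{aK_*}(\theta+\nu)-\theta$ satisfies $\|\Delta\|^2\le\langle\nu,\Delta\rangle$. In particular, $\Delta\in2aK_*\cap\|\nu\|B$, and so
$$\|\Delta\|^2\le\sup\{\langle\nu,u\rangle:u\in2aK_*\cap\|\nu\|B\}.$$
The right-hand side does not involve $\theta$. Given $\|\nu\|$, the direction of $\nu$ is uniform. Part (b) and the inequality $\log(1+t)\le t^\kappa/\kappa$ give
$$\mathbb E\|\Delta\|^2\le C\,\mathbb E\Big[a\|\nu\|\log\Big(1+\frac{\|\nu\|}{2a}\Big)\Big]\le Ca^{1-\kappa}\,\mathbb E\|\nu\|^{1+\kappa}.$$
Jensen's inequality completes the proof. $\square$

**Lemma 5.** *Let the assumptions of Theorem 1 hold, with $f\in\mathcal P(X)$ and $\psi_T\le1$. There is a constant $C_2\ge1$ such that, whenever $N_k\ge2(J+1)^2$,*
$$\mathbb E\|\hat g_k-\nabla f(x_k)\|^2\le\frac{C_2}{N_k}\Big(T\psi_T+(J+1)^4d\ \mathbb E\|\nabla f(x_k)\|^2\Big).$$

*Proof.* Write $x=x_k$, $N=N_k$, and $\|Y\|_{L_2}=(\mathbb E\|Y\|^2)^{1/2}$. Put
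$$z=\frac{rd}{h\sqrt N}=\Big(\frac{T\psi_T}{N}\Big)^{1/2}\ge\sqrt{\psi_T}.$$
Let $\rho_j,\nu_j$ be the terms of Lemma 3 for $\bar g_j$.

By Lemma 1 and the condition on $T$, we have $h^{2\beta}\le r^{2\beta}d^{\beta/2}$. Equivalently, $dh^2/r^2\le r^2d^2/h^2$. Lemma 3 therefore gives
$$\|\nu_j\|_{L_2}\le C(j+1)2^jz,\qquad\|\rho_j\|_{L_2}\le C(j+1)\Big(2^{-j}z+\sqrt{d/N}\,\|\nabla f(x)\|_{L_2}\Big).\tag{9}$$

By Lemma 2, the vector $\theta_j=\nabla e_{h_{j-1}}(x)-\nabla e_{h_j}(x)$ belongs to $K_j$. Telescoping gives
$$\hat g_k-\nabla f(x)=-\nabla e_{h_J}(x)+\rho_0+\nu_0+\sum_{j=1}^J\big(\operatorname{Proj}_{K_j}(\bar g_j-\bar g_{j-1})-\theta_j\big).\tag{10}$$

If $\lambda<v$, the sum is empty and $\|\nabla e_h(x)\|\le C_0h^{\beta/2}=C_0\sqrt{\psi_T}$. The lemma then follows from (9).

Suppose that $\lambda=v$. By (2), $R2^{-J}\le R/d\le v$, so
$$\|\nabla e_{h_J}(x)\|\le C_0Rh_J^{\beta-1}\le C_0vh^{\beta-1}\le C_0z .$$
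Also, $K_j=a_jK_*$ with $a_j\le C2^{-j(\beta-1)}z$, and
$$\bar g_j-\bar g_{j-1}=\theta_j+(\nu_j-\nu_{j-1})+(\rho_j-\rho_{j-1}).$$
The vector $\nu_j-\nu_{j-1}$ is a combination of independent standard Gaussian vectors with coefficients independent of them. Its law is therefore rotation invariant.

Since the projection is a contraction, Lemma 4(c) bounds the $L_2$ norm of the $j$-th summand in (10) by
$$\|\rho_j-\rho_{j-1}\|_{L_2}+Ca_j^{\frac{1-\kappa}2}\big((j+1)2^jz\big)^{\frac{1+\kappa}2}\le\|\rho_j-\rho_{j-1}\|_{L_2}+C(j+1)2^{-j(\beta-2)/4}z .$$
Because $\beta>2$, the last terms have a sum at most $Cz$. By (9), the terms involving $\rho_j$ have a sum at most $Cz+C(J+1)^2\sqrt{d/N}\,\|\nabla f(x)\|_{L_2}$. $\square$

The last lemma describes the functions used in both lower bounds. For $s>0$ and $\theta\in\mathbb R^d$, put
$$\varphi_\theta(x)=s^\beta\sin\Big(\frac{\langle\theta,x\rangle}s\Big)\exp\Big(-\frac{r^2\|x\|^2}{2s^2}\Big).$$

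**Lemma 6.** *(a) If $\theta\in K$, then $\varphi_\theta\in\mathcal F_\beta(C_3,X)$, where $C_3$ depends only on $\beta$. If in addition $\beta$ is an integer, the partial derivatives of $\varphi_\theta$ of order $\beta$ are bounded by $C_3$.*

*(b) We have $\nabla\varphi_\theta(0)=s^{\beta-1}\theta$ and, for all $x$,*
$$\|\nabla\varphi_\theta(x)\|\le s^{\beta-1}(\|\theta\|+r),\qquad\|\nabla^2\varphi_\theta(x)\|_{\rm op}\le H_\theta:=s^{\beta-2}(\|\theta\|^2+r^2).$$

*(c) If $\chi$ is a random vector with $\mathbb E\chi\chi^\top=a^2I/d$, then for all fixed $x$ and $\theta$,*
$$\mathbb E\big(\varphi_{\theta+\chi}(x)-\varphi_\theta(x)\big)^2\le\frac{a^2s^{2\beta}}{r^2d}.$$

*Proof.* With $\zeta\sim N(0,I)$,
$$\varphi_\theta(x)=s^\beta\,\mathbb E\sin\big(\langle\theta+r\zeta,x\rangle/s\big).$$
Differentiating this identity along a unit vector gives (b).

The Taylor remainder of order $\ell$ of the sine at the increment $t$ is at most $\min\{|t|^\ell,|t|^{\ell+1}\}\le|t|^\beta$. The remainder of $\varphi_\theta$ at the increment $u$ is therefore at most $\mathbb E|\langle\theta+r\zeta,u\rangle|^\beta$. For $\theta\in K$, both $|\langle\theta,u\rangle|$ and $r\|u\|$ are at most $\|u\|_X$. Hence
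$$\mathbb E|\langle\theta+r\zeta,u\rangle|^\beta\le C_3\|u\|_X^\beta .$$
The claim on partial derivatives follows from this bound for the coordinate vectors and from Hölder's inequality. This proves (a).

The sine is 1-Lipschitz, so the left-hand side in (c) is at most
$$s^{2\beta-2}\,\frac{a^2\|x\|^2}{d}\,e^{-r^2\|x\|^2/s^2}.$$
It remains to use $te^{-t}\le1$. $\square$

Put $\mu=(\alpha+\bar L)/2$. For $0<\varepsilon\le\min\{\sigma,L/C_3\}$, define
$$f_\theta(x)=\frac\mu2\|x\|^2-\varepsilon\varphi_\theta(x).$$
The quadratic part has zero Taylor remainder, since $\ell\ge2$. Suppose that $\theta\in K$ and $\varepsilon H_\theta\le\mu-\alpha$. Then $f_\theta$ belongs to $\mathcal F_\beta(L,X)$, is $\alpha$-strongly convex, and has an $\bar L$-Lipschitz gradient.

Its minimizer $x_\theta$ satisfies $\alpha\|x_\theta\|\le\|\nabla f_\theta(0)\|$ and $\mu x_\theta=\varepsilon\nabla\varphi_\theta(x_\theta)$. By Lemma 6(b),
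$$\|x_\theta\|\le\frac\varepsilon\alpha s^{\beta-1}\|\theta\|,\qquad\|\mu x_\theta-\varepsilon s^{\beta-1}\theta\|\le\varepsilon H_\theta\|x_\theta\|.\tag{11}$$

***Proof of Theorem 1.*** The point $0$ has error at most $\bar L/2$. This settles the case $\psi_T>1$.

Let $\psi_T\le1$. Lemma 1 gives $\psi_T\ge1/T$ and $d\le T^{(\beta-1)/\beta}$. Also, $N_k\ge\lfloor T/(2\bar k)\rfloor$, and both $\bar k$ and $J$ are $O(\log T)$. So there is a constant $T_0$ such that, for $T\ge T_0$,
$$N_k\ge2C_2(J+1)^4d\qquad\text{for all }k.$$
For $T<T_0$ the output $0$ suffices, because $\psi_T\ge1/T_0$.

Let $T\ge T_0$ and put $\delta_k=\mathbb E[f(x_k)-f^*]$. Since the gradient is $\bar L$-Lipschitz,
$$f(x_{k+1})\le f(x_k)-\frac1{2\bar L}\|\nabla f(x_k)\|^2+\frac1{2\bar L}\|\hat g_k-\nabla f(x_k)\|^2.$$
Lemma 5 and the PL condition give
$$\delta_{k+1}\le\delta_k-\frac1{4\bar L}\mathbb E\|\nabla f(x_k)\|^2+\frac{CT\psi_T}{N_k}\le q^2\delta_k+Cq^{-(\bar k-k)}\psi_T .$$
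Iterating this inequality,
$$\delta_{\bar k+1}\le q^{2\bar k}\delta_1+C\psi_T\sum_{k=1}^{\bar k}q^{\bar k-k}\le\frac{\bar L}{2T}+C\psi_T\le C\psi_T.\qquad\square$$

***Proof of Theorem 2.*** We may assume that $\psi_T\le1$. Otherwise, replace $T$ by the larger real number for which $\psi_T=1$. The argument below uses only that there are at most $2T$ queries.

*The hypotheses.* Take $s=h$ and $\theta=\lambda\omega$, where $\omega$ is uniformly distributed on the set $M$ of Lemma 4(a). Since $\lambda\le v$, we have $\theta\in K$. Since $r\le\lambda\le h^{1-\beta/2}$, we have $H_\theta\le C_1^2+1$.

By (3), $h^{\beta-1}\theta=\sqrt{\psi_T}\,\omega$. Hence, for a small enough constant $\varepsilon$, (11) shows that $f_\theta\in\mathcal S(X)$ and
$$\Big\|\frac{\mu x_\theta}{\varepsilon\sqrt{\psi_T}}-\omega\Big\|\le\frac{C_1(C_1^2+1)}{\alpha}\,\varepsilon .\tag{12}$$

*The information.* For every $u\in\mathbb R^d$, let $\mathbf P_u$ be the joint law of the randomization and the observations when the objective is $f_{\lambda u}$. This law is well defined even when $f_{\lambda u}$ is outside the class. By the chain rule,
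$$\mathrm{KL}(\mathbf P_u,\mathbf P_{u'})=\frac{\varepsilon^2}{2\sigma^2}\,\mathbb E_u\sum_z\big(\varphi_{\lambda u}(z)-\varphi_{\lambda u'}(z)\big)^2,$$
where the sum runs over the query points.

Let $\gamma\sim N(0,I/d)$. The law of the queries in this formula does not depend on $u'$, so we can average over $u'=u+\gamma$ inside the expectation. Lemma 6(c) and (3) give
$$\mathbb E_\gamma\mathrm{KL}(\mathbf P_u,\mathbf P_{u+\gamma})\le\frac{\varepsilon^2T}{\sigma^2}\cdot\frac{\lambda^2h^{2\beta}}{r^2d}\le d .$$

Let $\mathbf Q=\mathbb E_\gamma\mathbf P_\gamma$, and compare two joint laws of a vector $u'$ and the data. Under the first, $u'\sim N(u,I/d)$ and the data are drawn independently from $\mathbf P_u$. Under the second, $u'\sim N(0,I/d)$ and the data are drawn from $\mathbf P_{u'}$. The marginal laws of the data are $\mathbf P_u$ and $\mathbf Q$. The data processing inequality gives
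$$\mathrm{KL}(\mathbf P_u,\mathbf Q)\le\frac d2\|u\|^2+d .$$
The mutual information between $\omega$ and the data is at most $\mathbb E_\omega\mathrm{KL}(\mathbf P_\omega,\mathbf Q)$. It is therefore at most $(C_1^2/2+1)d$.

*Conclusion.* Put $\hat\omega=\mu\hat x_T/(\varepsilon\sqrt{\psi_T})$. The differential entropy of $\omega-\hat\omega$ is at least the conditional entropy of $\omega$ given the data. Among laws with a given second moment, the isotropic Gaussian has the largest entropy. Hence
$$\frac d2\log\Big(\frac{2\pi e}d\,\mathbb E\|\hat\omega-\omega\|^2\Big)\ge\log|M|-\Big(\frac{C_1^2}2+1\Big)d .$$
Since $|M|\ge|B|/2$, we obtain $\mathbb E\|\hat\omega-\omega\|^2\ge c_0^2$ for an absolute constant $c_0>0$.

Decrease $\varepsilon$ so that the right-hand side of (12) is at most $c_0/2$. By the triangle inequality in $L_2$,
$$\mathbb E\|\hat x_T-x_\theta\|^2\ge\Big(\frac{c_0\varepsilon}{2\mu}\Big)^2\psi_T .$$
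Strong convexity gives $f_\theta(\hat x_T)-f_\theta^*\ge\frac\alpha2\|\hat x_T-x_\theta\|^2$, and the theorem follows. $\square$

***Proof of Corollary 1.*** For $\ell_p$, we have $r=\min\{1,d^{1/p-1/2}\}$. The volume formula for the dual ball gives $v\asymp d^{1/p-1/2}$. We substitute these values into Theorems 1 and 2.

Let $p\le2$. If $T\ge d^2$, the condition of Theorem 1 holds. If $T<d^2$, then $\psi_T>1$ and the output $0$ suffices.

Let $p\ge2$, so that $v\le R=1$. Since $\beta/(\beta+2)<(\beta-1)/\beta$, the first term in $\psi_T$ is either larger than $1$ or at least the second term. It can therefore be dropped.

Finally, a function whose partial derivatives of order $\beta$ are continuous and bounded by $L$ belongs to $\mathcal F_\beta(L,\ell_1)$, so the upper bound applies to it. The functions $f_\theta$ of the lower bound have this property by Lemma 6(a). $\square$

***Proof of Theorem 3.*** The dimension and the norm are fixed, and $T\to\infty$. Take $\varepsilon=\min\{\sigma,L/C_3\}$ and define $s$ by $Rs^\beta=rd/\sqrt T$. Choose $\theta_0\in K$ with $\|\theta_0\|=R$. Let $\theta=U\theta_0$ be independent of the noise and the randomization. Then $\mathbb E\theta=0$, because $-I\in G$, and $\mathbb E\theta\theta^\top=R^2I/d$ by (1).

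Since $s\to0$, we have $H_\theta\to0$. For large $T$, (11) shows that $f_\theta\in\mathcal S(X)$ and
$$\langle\theta,x_\theta\rangle\ge\frac\varepsilon{2\mu}R^2s^{\beta-1}.\tag{13}$$
The quadratic $f_0=\frac\mu2\|\cdot\|^2$ also belongs to $\mathcal S(X)$. Put $\mathcal E^2=\sup_{f\in\mathcal S(X)}\mathbb E\|\hat x_T-x_f\|^2$, which we may assume to be finite.

For $f_\theta$, the recursion (5) reads
$$x_{t+1}=(I-2\mu w_tu_t^\top)x_t+w_t(\varepsilon\Delta_t-\xi_t+\xi_t'),\qquad\Delta_t=\varphi_\theta(x_t+u_t)-\varphi_\theta(x_t-u_t).$$
Unrolling it gives
$$\hat x_T=\hat x_T^0+\varepsilon\sum_{t=1}^Tb_t\Delta_t,\qquad\hat x_T^0=b_0-\sum_{t=1}^Tb_t(\xi_t-\xi_t'),$$
where the vectors $b_t$ are functions of $(u_k,w_k)_{k\le T}$ alone.

The vector $\hat x_T^0$ is the output for the objective $f_0$. Hence $2\sigma^2\sum_{t=1}^T\mathbb E\|b_t\|^2\le\mathcal E^2$. Since $\theta$ is independent of the $b_t$,
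$$\sum_{t=1}^T\mathbb E\langle\theta,b_t\rangle^2\le\frac{R^2\mathcal E^2}{\sigma^2d}.\tag{14}$$

Next we bound $\Delta_t$. The function $\varphi_\theta$ is odd, bounded by $s^\beta$, and $2Rs^{\beta-1}$-Lipschitz. Therefore
$$|\Delta_t-2\varphi_\theta(u_t)|\le4s^\beta\min\{1,R\|x_t\|/s\}.$$
Here $s^2$ is proportional to $T^{-1/\beta}$, and $\|x_\theta\|=o(s)$ uniformly in $\theta$ by (11). Condition (6) thus implies
$$\frac1T\sum_{t=1}^T\mathbb E\min\{1,R^2\|x_t\|^2/s^2\}\to0 .$$
Since $u_t$ is independent of $\theta$ and $\varphi_0=0$, Lemma 6(c) gives $\mathbb E\varphi_\theta(u_t)^2\le d/T$. The quantity $Ts^{2\beta}$ does not depend on $T$. So, for large $T$,
$$\sum_{t=1}^T\mathbb E\Delta_t^2\le8d+o(1)\le9d.\tag{15}$$

We have $\mathbb E\langle\theta,\hat x_T^0\rangle=0$. By (14), (15) and the Cauchy–Schwarz inequality,
$$\mathbb E\langle\theta,\hat x_T\rangle\le3\varepsilon R\mathcal E/\sigma\le3R\mathcal E .$$
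On the other hand, $\mathbb E\langle\theta,\hat x_T\rangle\ge\mathbb E\langle\theta,x_\theta\rangle-R\mathcal E$. Together with (13), this yields
$$\mathcal E^2\ge\Big(\frac\varepsilon{8\mu}\Big)^2R^2s^{2\beta-2}=\Big(\frac\varepsilon{8\mu}\Big)^2R^{\frac2\beta}\Big(\frac{r^2d^2}T\Big)^{\frac{\beta-1}\beta}.$$
Strong convexity completes the proof. $\square$
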